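# Necessary and sufficient conditions for strong convergence of variable KM-like algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variable KM-like algorithm for an arbitrary sequence of nonexpansive self-mappings of a closed convex subset of a Hilbert space. The anchoring weights tend to zero and have divergent sum, and the relaxation parameters are bounded away from zero. No limit mapping or common fixed point is assumed. We prove that the algorithm converges strongly for every constant anchor if and only if the products of the unanchored steps converge to a continuous semigroup on a nonempty set containing the weak limits of their time averages. The limit of the algorithm is then given by the resolvent of the generator, and every maximal monotone operator occurs in this way. A local form of the criterion contains the convergence theorem of Latif, Sahu and Ansari. For perturbations of the order of the anchoring weights, and under further compactness, continuity and parameter assumptions, the criterion reduces to the existence of a mean value. Applications to split feasibility problems are given.

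**MSC:** 47H09; 47H10; 47H20; 47J25; 65J20

**Keywords:** split feasibility problems; fixed point problems; perturbed algorithms; maximal monotone operators; product formulas

## 1 Introduction

Many reconstruction problems ask for a signal which obeys some prior constraints and whose measurements lie in a prescribed set. Let $\Omega$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The *split feasibility problem* (SFP) of Censor and Elfving [1] is

$$\text{to find } x\in\Omega \text{ with } Ax\in Q. \tag{1.1}$$

If (1.1) is solvable and $0<\gamma<2/\|A\|^2$, its solutions are the fixed points of the nonexpansive mapping

$$T=P_\Omega\bigl(I-\gamma A^*(I-P_Q)A\bigr); \tag{1.2}$$

see [2, 3]. When the data are inexact, only a sequence $\{T_n\}$ of approximations to $T$ is available.

A standard way to obtain strong convergence is to anchor the iteration at a point, as Halpern did [4], or at a contraction, as Moudafi did [5]. Latif, Sahu and Ansari [6] combined anchoring with a Krasnosel'skiĭ-Mann (KM) step in the *variable KM-like algorithm*

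$$x_1\in C,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\bigl[\alpha_nf_nx_n+(1-\alpha_n)T_nx_n\bigr]. \tag{1.3}$$

Here $C$ is a closed convex subset of a Hilbert space $H$ and the $T_n:C\to C$ are nonexpansive. Let $T:C\to C$ be nonexpansive with fixed point set $F(T)\ne\emptyset$, let $f:C\to H$ be a $\kappa$-contraction, and let $x^*=P_{F(T)}fx^*$. Suppose that the $f_n:C\to H$ are nearly contractions whose constants tend to $\kappa$. Their main result [6, Theorem 3.2] gives $x_n\to x^*$ under the conditions:

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(C3) $f_nx^*\to fx^*$;

(C4) $\sum_n(1-\alpha_n)\|T_nx^*-x^*\|<\infty$;

(C5) $T_n\to T$ uniformly on a certain ball $B_R[x^*]$ of $C$ which contains the iterates.

For a single averaged mapping, Suzuki [7] showed that (C1) is the exact condition on the weights. For varying mappings, López, Martín and Xu [8] imposed rates on the deviation of $T_n$ from $T$, while Aoyama and Kohsaka [9] and Boţ and Meier [10] assumed common fixed points. These assumptions on $\{T_n\}$ are sufficient conditions, designed so that the limit is a projection onto a set given in advance. Larger perturbations can move the limit without destroying convergence. Sulaver [11] recently computed such a limit for a linear block model at a critical scale.

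In this paper we determine for which sequences $\{T_n\}$ the algorithm converges for all anchors, and what its limit can be. We assume (C1) and $\inf_n\beta_n>0$. Our results are the following.

(i) Theorem 3.4 gives a necessary and sufficient condition for strong convergence of (1.3) for every constant anchor. The condition involves only the unanchored KM steps.

(ii) When it holds, the limit solves $fx^*-x^*\in\mathcal Ax^*$ for a maximal monotone operator $\mathcal A$ which does not depend on $f$. Every maximal monotone operator occurs (Example 4.1). The projection $P_{F(T)}$ corresponds to the normal cone of $F(T)$.

(iii) Theorem 3.5 is an exact criterion at a single point. Under (C2), it replaces (C4) by a condition that is necessary for convergence with anchor $x^*$, and (C5) by pointwise convergence near $x^*$.

(iv) Suppose that $H$ is separable, (C2) holds, $T_n\to T$ pointwise, and the scaled residuals $(I-T_n)/\alpha_n$ are equicontinuous and pointwise relatively compact on $F(T)\neq\emptyset$. Then convergence for all constant anchors is equivalent to the existence of a mean value of their tangential parts (Theorem 3.8).

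To our knowledge these characterizations are new. They give no rate of convergence, and the case $\inf_n\beta_n=0$ is not treated.

The closest model for (i) is the theory of nonlinear product formulas of Brezis and Pazy [12] and Reich [13], which relates the powers of an operator to resolvents built from that operator. Here the operator changes at every step, and such resolvents can predict the wrong limit (Example 4.2). We borrow the time scale of stochastic approximation [14, 15], Bénilan's integral inequality [16], and the two-index estimates of Crandall and Liggett [17] and Kobayashi [18]. The passage from constant anchors to contractions is due to Suzuki [19]. The mean value condition in (iv) is of the type used in the averaging principle [20].

Section 2 fixes the notation. Section 3 contains the convergence analysis and its applications to split feasibility, and Section 4 contains two examples.

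## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\{T_n\}$ is a sequence of nonexpansive self-mappings of $C$. The sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1]$ satisfy (C1) and

(C2′) $\inf_n\beta_n>0$.

Mappings $f_n:C\to H$ are *nearly contractions* [6] if

$$\|f_nx-f_ny\|\le\kappa_n\|x-y\|+\eta_n\qquad(x,y\in C),$$

where $\kappa_n\in[0,1)$ and $\eta_n\to0$. We call $\{f_n\}$ *admissible* if also $\limsup_n\kappa_n<1$. The case $f_n\equiv u\in H$ is called the *constant anchor* $u$.

Put $t_n=\alpha_n\beta_n$, $\tau_1=0$ and $\tau_{n+1}=\tau_n+t_n$. Then $t_n\to0$ and $\tau_n\to\infty$. For $s\ge0$, let $\nu(s)$ be the index $n$ with $\tau_n\le s<\tau_{n+1}$. For bounded $\{c_k\}$ we have

$$\sum_{k=\nu(s)}^{\nu(s+r)-1}t_kc_k=\int_s^{s+r}c_{\nu(\sigma)}\,d\sigma+o(1)\qquad(s\to\infty),$$

uniformly in $r\ge0$. We use this without further comment.

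The *free orbit* starting from $y\in C$ at time $s$ is given by

$$y_{\nu(s)}=y,\qquad y_{k+1}=(1-\beta_k)y_k+\beta_kT_ky_k .$$

For $r\ge0$ we write

$$\Phi(s,r)y=y_{\nu(s+r)},\qquad \widehat\Phi(s,r)y=T_{\nu(s+r)}y_{\nu(s+r)}.$$

Both mappings are nonexpansive, and $\Phi(s,r+r')=\Phi(s+r,r')\Phi(s,r)$.

**Definition 2.1**

(a) $\mathcal D$ is the set of $y\in C$ for which $\Phi(s,r)y$ converges strongly as $s\to\infty$, uniformly on bounded $r$-intervals, to a continuous function $S(r)y$ of $r\ge0$. For $y\in\mathcal D$, put $\omega_y(h)=\sup_{0\le r\le h}\|S(r)y-y\|$.

(b) A point $y\in\mathcal D$ is a *rest point* if $S(r)y=y$ for all $r\geq 0$.

(c) $\mathcal W$ is the set of all weak limits of sequences
$$\frac1L\int_0^L\widehat\Phi(s_j,r)y^j\,dr,$$
where $L\in(0,1]$, $s_j\to\infty$ and $\{y^j\}$ is bounded in $C$.

**Example 2.2** Let $C=H=\mathbb R$ and $T_nx=x+\varepsilon_n$. If $\varepsilon_n=c\alpha_n$, then $\mathcal D=\mathbb R$ and $S(r)y=y+cr$. If $\beta_n$ is constant and $\varepsilon_n=(-1)^n\delta_n$ with $\delta_n\downarrow0$, then every point is a rest point, however slowly $\delta_n$ decreases.

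A *semigroup* on a set $D$ is a family $\{S(r)\}_{r\ge0}$ of nonexpansive self-mappings of $D$ with $S(0)=I$, $S(r+r')=S(r)S(r')$, and continuous orbits. We identify operators with their graphs and write $N_F$ for the normal cone of a closed convex set $F$.

**Lemma 2.3** ([21, Chapters II-IV], [17], [22])

(a) *A monotone operator $\mathcal A$ is maximal if and only if $I+\mathcal A$ is onto. In that case $J_h=(I+h\mathcal A)^{-1}$ is a nonexpansive mapping of $H$ into $\operatorname{dom}\mathcal A$ for every $h>0$, and $D=\overline{\operatorname{dom}\mathcal A}$ is convex.*

(b) *For maximal monotone $\mathcal A$ and $y\in D$, the limit $S_{\mathcal A}(r)y=\lim_{h\downarrow0}J_h^{\lfloor r/h\rfloor}y$ exists uniformly on bounded $r$-intervals and defines a semigroup on $D$. For $q\in D$ and $(p,v)\in\mathcal A$,*
$$\|S_{\mathcal A}(h)q-p\|^2\le\|q-p\|^2-2\int_0^h\langle v,S_{\mathcal A}(r)q-p\rangle\,dr. \tag{2.1}$$

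(c) *Every semigroup on a nonempty closed convex set $D$ equals $S_{\mathcal A}$ for exactly one maximal monotone $\mathcal A$ with $\overline{\operatorname{dom}\mathcal A}=D$, called its generator.*

(d) *If $F$ is nonempty, closed and convex and $B:F\to H$ is continuous and monotone, then $B+N_F$ is maximal monotone.*

The next lemma is Minty's argument.

**Lemma 2.4** *Let $T:C\to C$ be nonexpansive and $w\in C$. If $\langle y-Ty,w-y\rangle\le0$ for all $y\in C$ near $w$, then $Tw=w$.*

*Proof* Take $y=w+\varepsilon(Tw-w)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. □

**Lemma 2.5** (Opial; see [23]) *Let $F\subset H$ be nonempty. If $\lim_j\|\xi_j-q\|$ exists for every $q\in F$ and all weak cluster points of $\{\xi_j\}$ lie in $F$, then $\{\xi_j\}$ converges weakly to a point of $F$.*

We also use the identity

$$\|\theta a+(1-\theta)b\|^2=\theta\|a\|^2+(1-\theta)\|b\|^2-\theta(1-\theta)\|a-b\|^2. \tag{2.2}$$

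The letter $M$ denotes constants which may change from line to line.

## 3 Convergence analysis of the variable KM-like algorithm

We begin with three propositions.

**Proposition 3.1** *For $x\in C$ and $g\in H$, put $z=P_C[T_kx+\alpha_kg]$ and $x^+=(1-\beta_k)x+\beta_kz$. Define $z'$ and $x'^+$ from $x'$ and $g'$ in the same way. Then*

$$\|x^+-x'^+\|\le\|x-x'\|+t_k\|g-g'\| \tag{3.1}$$

*and*

$$\begin{aligned}\|x^+-x'^+\|^2\le{}&(1-\beta_k)\|x-x'\|^2+\beta_k\|T_kx-T_kx'\|^2+2t_k\langle g-g',T_kx-T_kx'\rangle\\&+\alpha_kt_k\|g-g'\|^2-\beta_k(1-\beta_k)\|(x-z)-(x'-z')\|^2.\end{aligned} \tag{3.2}$$

*Proof* We have $\|z-z'\|\le\|T_kx-T_kx'+\alpha_k(g-g')\|$. The triangle inequality gives (3.1), and (2.2) gives (3.2). □

A step of (1.3) corresponds to $g=g_k:=f_kx_k-T_kx_k$. A step of a free orbit corresponds to $g=0$.

**Proposition 3.2**

(a) *For $y\in\mathcal D$, $\widehat\Phi(s,r)y\to S(r)y$ uniformly on bounded $r$-intervals. In particular $T_ny\to y$. Moreover, $\mathcal D\subset\overline{\mathcal W}$.*

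(b) *If $\mathcal D\ne\emptyset$ and $\mathcal W\subset\mathcal D$, then $\mathcal D$ is closed and convex, and $S$ is a semigroup on $\mathcal D$.*

*Proof* (a) Along a free orbit, $T_ky_k=y_k+(y_{k+1}-y_k)/\beta_k$. The first assertion follows from (C2′), $t_k\to0$ and the uniform continuity of $S(\cdot)y$ on bounded intervals. Hence $L^{-1}\int_0^LS(r)y\,dr\in\mathcal W$, and these points tend to $y$ as $L\downarrow0$.

(b) Since the $\Phi(s,r)$ are nonexpansive, $\mathcal D$ is closed and each $S(r)$ is nonexpansive. For $y\in\mathcal D$,

$$\|\Phi(s+r,r')S(r)y-\Phi(s,r+r')y\|\le\|S(r)y-\Phi(s,r)y\|\to0 .$$

Thus $S(r)y\in\mathcal D$ and $S(r')S(r)y=S(r+r')y$.

Let $y=\theta q_0+(1-\theta)q_1$ with $q_0,q_1\in\mathcal D$ and $\theta\in(0,1)$. By (a), for $r\le L\le 1$ and $i=0,1$,

$$\|\widehat\Phi(s,r)y-q_i\|\le\|y-q_i\|+\omega_{q_i}(L)+o(1).$$

Identity (2.2) now gives

$$\|\widehat\Phi(s,r)y-y\|^2\le M\bigl(\omega_{q_0}(L)+\omega_{q_1}(L)\bigr)+o(1).$$

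Averaging over $r\in[0,L]$, taking a weak cluster point and letting $L\downarrow0$, we get $y\in\overline{\mathcal W}\subset\mathcal D$. □

For a sequence generated by (1.3), write

$$X(s)=x_{\nu(s)},\qquad Y(s)=T_{\nu(s)}x_{\nu(s)},\qquad G(s)=g_{\nu(s)}.$$

**Proposition 3.3** *Let $p\in\mathcal D$, let $\{f_n\}$ be admissible with $f_np\to u$, and put $v=u-p$. Then:*

(a) *$X$, $Y$ and $G$ are bounded.*

(b) *For $q\in\mathcal D$, as $s\to\infty$ and uniformly in $h\in[0,1]$,*
$$\|X(s+h)-S(h)q\|^2\le\|X(s)-q\|^2+2\int_s^{s+h}\langle G,Y-q\rangle+Mh\,\omega_q(h)+o(1), \tag{3.3}$$
*where $M=2\sup\|G\|$.*

(c) *For $q\in\mathcal D$, $\int_s^{s+1}\bigl|\,\|X-q\|^2-\|Y-q\|^2\bigr|\to0$.*

(d) *Every weak cluster point of $\int_s^{s+1}Y$, as $s\to\infty$, lies in the closed convex hull of $\mathcal W$.*

(e) *Let $a=\limsup_n\|x_n-p\|^2$, and let $s_j\to\infty$ satisfy $\|X(s_j+1)-p\|^2\to a$. There is a function $\varepsilon(h)$, tending to $0$ as $h\downarrow0$, such that*
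$$\liminf_j\inf_{1-h\le r\le1}\|X(s_j+r)-p\|^2\ge a-\varepsilon(h). \tag{3.4}$$
*Furthermore, $x_n\to p$ provided that*
$$\liminf_j\int_{s_j}^{s_j+1}\langle G-v,Y-p\rangle\ge0. \tag{3.5}$$

*Proof* Fix $\kappa<1$ with $\kappa>\limsup_n\kappa_n$. For large $k$ we have $\|f_kx-u\|\le\kappa\|x-p\|+o(1)$, uniformly in $x\in C$.

(a) Let $\{y_k\}$ be the free orbit starting from $p$ at a large time $s$. For $\nu(s)\le k\le\nu(s+1)$, the points $y_k$ and $T_ky_k$ lie in a bounded set independent of $s$. Hence

$$\begin{aligned}\|x_{k+1}-y_{k+1}\|&\le(1-t_k)\|x_k-y_k\|+t_k\|f_kx_k-T_ky_k\|\\&\le\bigl(1-(1-\kappa)t_k\bigr)\|x_k-y_k\|+Mt_k.\end{aligned}$$

It follows that $\|X(s+r)-p\|\le\|X(s)-p\|+M$ for $0\le r\le1$, and that

$$\|X(s+1)-p\|\le e^{-(1-\kappa)/2}\|X(s)-p\|+M.$$

So $X$ is bounded. Since $T_np\to p$, so are $Y$ and $G$.

(b) Apply (3.2) to $x_k$ and the free orbit $y_k$ starting from $q$ at time $s$, and sum over $\nu(s)\le k<\nu(s+h)$. The terms $\alpha_kt_k\|g_k\|^2$ contribute $o(1)$. We have $y_{\nu(s+h)}=S(h)q+o(1)$, and Proposition 3.2(a) gives $\|T_ky_k-q\|\le\omega_q(h)+o(1)$. This proves (3.3).

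(c) Divide $[s,s+1]$ into $N$ equal intervals. On each of them let $\{y_k\}$ be the free orbit starting from $q$ at the left endpoint, and put

$$d_k=\|x_k-y_k\|^2-\|T_kx_k-T_ky_k\|^2\ge0.$$

By (3.2), $\beta_kd_k\le\|x_k-y_k\|^2-\|x_{k+1}-y_{k+1}\|^2+Mt_k$. Thus the sum of the $d_k$ over the interval is bounded independently of $s$, and so the sum of the $t_kd_k$ tends to $0$. Both $y_k$ and $T_ky_k$ lie within $\omega_q(1/N)+o(1)$ of $q$. The upper limit of the integral in (c) is therefore at most $M\omega_q(1/N)$, with $M$ independent of $N$. Let $N\to\infty$.

(d) Use the same subdivision. If $s'$ is a left endpoint, (3.1) gives

$$\|Y(s'+r)-\widehat\Phi(s',r)X(s')\|\le M/N+o(1)\qquad(0\le r\le1/N).$$

Pass to a subsequence along which the $N$ averages of these free orbits converge weakly. The given cluster point is then within $M/N$ of a convex combination of points of $\mathcal W$. Let $N\to\infty$.

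(e) Apply (3.3) with $q=p$ on $[s_j+r,s_j+1]$. This gives (3.4) with $\varepsilon(h)=M(h+\omega_p(h))$. Next, with $k=\nu(s)$,

$$\begin{aligned}\langle G-v,Y-p\rangle&=\langle f_kx_k-u,Y-p\rangle-\|Y-p\|^2\\&\le\tfrac\kappa2\|X-p\|^2-\bigl(1-\tfrac\kappa2\bigr)\|Y-p\|^2+o(1).\end{aligned}$$

By (c) and (3.5), $\int_{s_j}^{s_j+1}\|X-p\|^2\to0$. Then (3.4) gives $a\le\varepsilon(h)$ for every $h\in(0,1)$, so $a=0$. □

### 3.1 A necessary and sufficient condition

For a constant anchor, the distance between two sequences generated by (1.3) is multiplied at step $n$ by at most $1-t_n$. Convergence and the limit therefore do not depend on $x_1$.

**Theorem 3.4** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\{T_n\}$ be any sequence of nonexpansive self-mappings of $C$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1]$ satisfy* (C1) *and* (C2′). *The following statements are equivalent:*

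(i) *Algorithm* (1.3) *converges strongly for every constant anchor $u\in H$.*

(ii) *There is a maximal monotone operator $\mathcal A$ with $\operatorname{dom}\mathcal A\subset C$ and the following property. Let $f:C\to H$ be a contraction, and let $x^*$ be the unique solution of*
$$fx^*-x^*\in\mathcal Ax^*. \tag{3.6}$$
*Then $x_n\to x^*$ for every $x_1\in C$ and every admissible $\{f_n\}$ satisfying* (C3).

(iii) *$\mathcal D\ne\emptyset$ and $\mathcal W\subset\mathcal D$.*

*When they hold, $\mathcal D=\overline{\mathcal W}=\overline{\operatorname{dom}\mathcal A}$, the operator $\mathcal A$ is the generator of $S$, and the limit in* (i) *is $(I+\mathcal A)^{-1}u$.*

*Proof* Inclusion (3.6) says that $x^*$ is a fixed point of the contraction $J_1f:C\to C$, so it has exactly one solution. Clearly (ii) implies (i). Steps 1-3 show that (i) implies (iii), and Step 4 shows that (iii) implies (ii).

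*Step 1: Consequences of convergence for one anchor.*

Suppose that the sequence with constant anchor $u$ converges to $p$, and put $v=u-p$. By (C2′), the point $z_n=x_n+(x_{n+1}-x_n)/\beta_n$ tends to $p$. Since $T_nx_n\in C$,

$$\|z_n-T_nx_n\|\le\alpha_n\|u-T_nx_n\|\le\alpha_n\|u-z_n\|+\alpha_n\|z_n-T_nx_n\|.$$

Hence $T_nx_n\to p$ and $g_n\to v$.

By (3.1), free orbits which start in a bounded set remain in a bounded set over any fixed length of time. Uniformly for such orbits, (3.2) gives

$$\begin{aligned}\|y_{k+1}-x_{k+1}\|^2\le{}&(1-\beta_k)\|y_k-x_k\|^2+\beta_k\|T_ky_k-T_kx_k\|^2\\&-2t_k\langle v,T_ky_k-p\rangle+o(t_k).\end{aligned} \tag{3.7}$$

Let $w\in\mathcal W$ be obtained from $L$ and $\{y^j\}$ as in Definition 2.1. Summing (3.7) and passing to the limit, we obtain

$$2L\langle v,w-p\rangle\le\sup_j\|y^j-p\|^2. \tag{3.8}$$

*Step 2: The limits define a maximal monotone operator.*

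Assume (i). Let $Ru$ be the limit for the anchor $u$, and put

$$\mathcal A=\{(Ru,\,u-Ru):u\in H\}.$$

Take $(p,v),(p',v')\in\mathcal A$, with corresponding sequences $\{x_k\}$ and $\{x'_k\}$. By (3.2) and Step 1,

$$\|x_{k+1}-x'_{k+1}\|^2\le\|x_k-x'_k\|^2+2t_k\bigl(\langle v-v',p-p'\rangle+o(1)\bigr).$$

Since $\sum_kt_k=\infty$, this forces $\langle v-v',p-p'\rangle\ge0$. So $\mathcal A$ is monotone. It is maximal because $I+\mathcal A$ is onto, and $R=J_1$. Put $D=\overline{\operatorname{dom}\mathcal A}\subset C$.

For $w\in\mathcal W$, apply (3.8) to the pair $\bigl(J_hw,(w-J_hw)/h\bigr)\in\mathcal A$. This gives

$$(L/h-1)\|w-J_hw\|^2\le\sup_j\|y^j-w\|^2.$$

Thus $J_hw\to w$ as $h\downarrow0$, and $\mathcal W\subset D$.

*Step 3: $D\subset\mathcal D$, and $S=S_{\mathcal A}$ on $D$.*

Fix $(p_0,v_0)\in\mathcal A$, $\ell>0$ and $h>0$. For $1\le i\le\lceil\ell/h\rceil$, put

$$p_i=J_hp_{i-1},\qquad v_i=(p_{i-1}-p_i)/h\in\mathcal Ap_i.$$

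Since $p_0=J_h(p_0+hv_0)$, nonexpansiveness gives $\|p_i-p_{i-1}\|\le h\|v_0\|$. For each $i\ge0$, let $\{x^i_k\}$ be a sequence with constant anchor $p_i+v_i$. It converges to $p_i$.

Let $\{y_k\}$ be the free orbit starting from $p_0$ at time $s$. For $m=\nu(s)\le k\le\nu(s+\ell)$, put

$$\sigma_k=\tau_k-\tau_m,\qquad E^i_k=\|y_k-x^i_k\|^2.$$

For $i\ge1$ and every $\xi\in H$,

$$-2h\langle v_i,\xi-p_i\rangle\le\|\xi-p_{i-1}\|^2-\|\xi-p_i\|^2.$$

Insert this in (3.7) with $\xi=T_ky_k$, and replace $p_i$ and $p_{i-1}$ by $T_kx^i_k$ and $T_kx^{i-1}_k$ at a cost $o(t_k)$. For large $s$ we have $\beta_k-t_k/h\ge0$, and therefore

$$E^i_{k+1}\le\Bigl(1-\frac{t_k}h\Bigr)E^i_k+\frac{t_k}hE^{i-1}_k+\delta t_k\qquad(i\ge1).$$

Here $\delta=\delta(s)\to0$ can be chosen independently of $i$ and $k$. After enlarging $\delta$, (3.1) and the bound on $\|p_i-p_{i-1}\|$ also give

$$E^0_k\le\|v_0\|^2\sigma_k^2+\delta,\qquad E^i_m\le\|v_0\|^2(ih)^2+\delta.$$

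For real $d$ we have $(1-t/h)d^2+(t/h)(d+h)^2\le(d+t)^2+th$. Induction on $k$ now yields

$$E^i_k\le\|v_0\|^2\bigl[(\sigma_k-ih)^2+h\sigma_k\bigr]+\delta(1+\sigma_k).$$

Taking $k=\nu(s+r)$ and $i=\lfloor r/h\rfloor$, we obtain

$$\limsup_{s\to\infty}\sup_{0\le r\le\ell}\bigl\|\Phi(s,r)p_0-J_h^{\lfloor r/h\rfloor}p_0\bigr\|^2\le\|v_0\|^2(h^2+h\ell).$$

Let $h\downarrow0$. By Lemma 2.3(b), $\Phi(s,r)p_0\to S_{\mathcal A}(r)p_0$ uniformly on $[0,\ell]$. Nonexpansiveness extends this from $\operatorname{dom}\mathcal A$ to $D$.

Together with Step 2 and Proposition 3.2(a), this gives $D\subset\mathcal D\subset\overline{\mathcal W}\subset D$. Hence (iii) and the final assertions of the theorem hold.

*Step 4:* (iii) *implies* (ii).

By Proposition 3.2(b) and Lemma 2.3(c), $S$ has a generator $\mathcal A$ with $\overline{\operatorname{dom}\mathcal A}=\mathcal D$. Let $p=x^*$ solve (3.6), and put $v=fp-p\in\mathcal Ap$. Take $a$ and $s_j$ as in Proposition 3.3(e), and write $X_j,Y_j,G_j$ for the functions $X,Y,G$ evaluated at $s_j+r$. By Proposition 3.3(d), we may assume that $\int_0^1Y_j\rightharpoonup w\in\mathcal D$. It remains to prove (3.5).

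Fix $\theta\in(0,1)$ and $h\in(0,\frac12)$, and put

$$q=p+\theta(w-p)\in\mathcal D,\qquad q_h=S(h)q,\qquad\omega=\omega_q(h).$$

Below, $M$ is independent of $\theta$, $h$ and $j$, and $o(1)$ refers to $j\to\infty$. Apply (3.3) at $s=s_j+r$, integrate over $0\le r\le1-h$, and divide by $h$. The resulting double integral of $\langle G_j,Y_j-q\rangle$, divided by $h$, differs from $\int_0^1\langle G_j,Y_j-p\rangle$ by at most $M(h+\theta)$. Thus

$$\frac{I_j+I'_j}h\le2\int_0^1\langle G_j,Y_j-p\rangle+M(h+\theta+\omega)+o(1), \tag{3.9}$$

where

$$I_j=\int_0^1\bigl(\|X_j-q_h\|^2-\|X_j-q\|^2\bigr),\qquad I'_j=\int_{1-h}^1\|X_j-q\|^2-\int_0^h\|X_j-q_h\|^2.$$

By (3.4) and the definition of $a$,

$$\liminf_jI'_j/h\ge-\varepsilon(h)-M(\theta+\omega). \tag{3.10}$$

By Proposition 3.3(c), we may replace $X_j$ by $Y_j$ in $I_j$ at a cost $o(1)$. The integrand is affine in $Y_j$, so

$$\lim_jI_j=\|w-q_h\|^2-\|w-q\|^2\ge-2\langle q_h-q,w-q\rangle=-\frac{2(1-\theta)}\theta\langle q_h-q,q-p\rangle.$$

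On the other hand, (2.1) gives

$$2\langle q_h-q,q-p\rangle\le\|q_h-p\|^2-\|q-p\|^2\le-2h\theta\langle v,w-p\rangle+2h\|v\|\omega.$$

Consequently

$$\lim_jI_j/h\ge2(1-\theta)\langle v,w-p\rangle-2\|v\|\omega/\theta. \tag{3.11}$$

Insert (3.10) and (3.11) in (3.9). Let first $h\downarrow0$, so that $\omega\to0$, and then $\theta\downarrow0$. We obtain

$$\langle v,w-p\rangle\le\liminf_j\int_0^1\langle G_j,Y_j-p\rangle.$$

The left side equals $\lim_j\int_0^1\langle v,Y_j-p\rangle$. This is (3.5), and so $x_n\to x^*$. □

### 3.2 Convergence to a prescribed fixed point

Conditions (C4) and (C5) concern only one point and a ball around it. The corresponding local form of Theorem 3.4 is the following.

**Theorem 3.5** *Assume* (C1) *and* (C2′), *and let $p\in C$ and $v\in H$. The following statements are equivalent:*

(i) *Algorithm* (1.3) *converges strongly to $p$ for each constant anchor $p+\lambda v$, $\lambda\ge0$.*

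(ii) *It converges strongly to $p$ for each admissible $\{f_n\}$ such that $f_np\to p+\lambda v$ for some $\lambda\ge0$.*

(iii) *$p$ is a rest point, and $\langle v,w-p\rangle\le0$ for all $w\in\mathcal W$.*

*Proof* Clearly (ii) implies (i).

Assume (i). For $\lambda=0$, Step 1 of the preceding proof gives $g_n\to0$. By (3.1),

$$\|\Phi(s,r)p-X(s+r)\|\le\|p-X(s)\|+o(1)$$

uniformly for bounded $r$, so $p$ is a rest point. For $\lambda>0$, (3.8) gives $2L\lambda\langle v,w-p\rangle\le\sup_j\|y^j-p\|^2$. Letting $\lambda\to\infty$ proves (iii).

Assume (iii), and take $a$ and $s_j$ as in Proposition 3.3(e). Inequality (3.3) with $q=p$ and $h=1$ gives $\liminf_j\int_{s_j}^{s_j+1}\langle G,Y-p\rangle\ge0$. Proposition 3.3(d) gives $\limsup_j\int_{s_j}^{s_j+1}\langle\lambda v,Y-p\rangle\le0$. Hence (3.5) holds with $\lambda v$ in place of $v$, which proves (ii). □

**Corollary 3.6** *Assume* (C1) *and* (C2). *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, let $f:C\to H$ be a contraction, and let $x^*=P_{F(T)}fx^*$. Let $\{f_n\}$ be admissible and satisfy* (C3). *Then $x_n\to x^*$ under the conditions:*

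(C4′) *$x^*$ is a rest point;*

(C5′) *$T_ny\to Ty$ for each $y\in C$ in some neighborhood of $x^*$.*

*If $T_n\to T$ pointwise on $C$, then* (1.3) *converges strongly to $P_{F(T)}u$ for every constant anchor $u$ if and only if every point of $F(T)$ is a rest point.*

*Proof* Let $w\in\mathcal W$ be obtained from $L$, $s_j$ and $y^j$. Let $\{y_k\}$ and $\{p_k\}$ be the free orbits starting at time $s_j$ from $y^j$ and $x^*$. By (3.2) and (C2), the sums

$$\sum_{k=\nu(s_j)}^{\nu(s_j+L)}\|(y_k-T_ky_k)-(p_k-T_kp_k)\|^2$$

are bounded in $j$. Since $t_k\to0$, and $p_k-T_kp_k\to0$ uniformly in this range, we get

$$\int_0^L\|\Phi(s_j,r)y^j-\widehat\Phi(s_j,r)y^j\|^2\,dr\to0.$$

Monotonicity of $I-T_k$ gives $\langle y-T_ky,y_k-y\rangle\le\langle y_k-T_ky_k,y_k-y\rangle$. Averaging, we find $\langle y-Ty,w-y\rangle\le0$ for all $y$ in the neighborhood of (C5′).

The same inequality holds with $x^*$ in place of $w$, because $I-T$ is monotone. It therefore holds for $w_\theta=x^*+\theta(w-x^*)$, $0<\theta<1$. For small $\theta$, Lemma 2.4 gives $w_\theta\in F(T)$, and hence $\langle fx^*-x^*,w-x^*\rangle\le0$. Theorem 3.5 now gives $x_n\to x^*$.

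The necessity in the last assertion is Theorem 3.5 with $v=0$, and the sufficiency is what we have just proved. □

**Remark 3.7** These results contain the convergence assertion of [6, Theorem 3.2]. Indeed,

$$\|\Phi(s,r)x^*-x^*\|\le\sum_{k=\nu(s)}^{\nu(s+r)-1}\|T_kx^*-x^*\|.$$

So (C4′) follows from (C4), and also from $\|T_nx^*-x^*\|=o(\alpha_n)$. Example 2.2 shows that it is strictly weaker than both. Condition (C5) implies (C5′) when $R>0$. If $R=0$, the definition of $R$ in [6] forces $fx^*=x^*$, and Theorem 3.5 applies with $v=0$.

### 3.3 Perturbations of the order of the anchoring weights

We next give an explicit form of the criterion when $\|T_np-p\|$ is of order $\alpha_n$ on $F(T)$. In this range (C4) can fail and the limit can move.

**Theorem 3.8** *Let $H$ be separable, and assume* (C1) *and* (C2). *Suppose that $T_n\to T$ pointwise on $C$ and $F=F(T)\ne\emptyset$. Let $V$ be the closed linear span of $F-F$, and put*

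$$e_n(p)=\frac{p-T_np}{\alpha_n}\qquad(p\in F).$$

*Assume that $\{e_n\}$ is equicontinuous on $F$ and that $\{e_n(p):n\in\mathbb N\}$ is relatively compact for each $p\in F$. Then* (1.3) *converges strongly for every constant anchor if and only if*

(C6) *for each $p\in F$ there is $Bp\in V$ such that*
$$\lim_{s\to\infty}\frac1L\int_s^{s+L}P_Ve_{\nu(\sigma)}(p)\,d\sigma=Bp\quad\text{for all }L\in(0,1].$$

*In that case Theorem 3.4*(ii) *holds with $\mathcal A=B+N_F$.*

*Proof* For a constant anchor $u$ and $q\in F$,

$$\|x_{k+1}-q\|\le(1-t_k)\|x_k-q\|+t_k\bigl(\|u-q\|+\|e_k(q)\|\bigr).$$

So $\{x_k\}$ and $\{T_kx_k\}$ are bounded. Put $z_k=P_C[T_kx_k+\alpha_kg_k]$. Since $q=T_kq+\alpha_ke_k(q)$, inequality (3.2) with $x'=q$ and $g'=e_k(q)$ gives

$$\begin{aligned}\|x_{k+1}-q\|^2\le{}&\|x_k-q\|^2+2t_k\langle g_k-e_k(q),T_kx_k-q\rangle\\&-\beta_k(1-\beta_k)\|x_k-z_k\|^2+O(\alpha_kt_k).\end{aligned} \tag{3.12}$$

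*Step 1: Necessity.*

Let $\mathcal A$ be given by Theorem 3.4, and fix $p\in F$. The averages $L^{-1}\int_s^{s+L}e_{\nu(\sigma)}(p)\,d\sigma$ lie in a compact set. Let $m$ be their limit along some $s_j\to\infty$, for some $L\in(0,1]$.

For $(p',v')\in\mathcal A$, the sequence with anchor $p'+v'$ satisfies $x_k\to p'$, $T_kx_k\to p'$ and $g_k\to v'$. Summing (3.12) with $q=p$ over $[s_j,s_j+L]$ gives $\langle v'-m,p'-p\rangle\ge0$. By maximality, $m\in\mathcal Ap$.

Let $m'$ be another such limit at $p$, possibly for a different $L$. Take $q\in F$ and $\theta\in(0,1)$, and put $p_\theta=p+\theta(q-p)$. Along a subsequence of $\{s_j\}$, the averages at $p_\theta$ converge to some $m_\theta\in\mathcal Ap_\theta$. Monotonicity gives $\langle m_\theta-m',q-p\rangle\ge0$, and equicontinuity gives $m_\theta\to m$ as $\theta\downarrow0$. Hence $\langle m-m',q-p\rangle\ge0$. By symmetry, equality holds for every $q\in F$. Thus $P_Vm=P_Vm'$, which proves (C6).

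*Step 2: Sufficiency.*

The mapping $B$ is continuous by equicontinuity, and it is monotone because each $I-T_n$ is. By Lemma 2.3(d), $B+N_F$ is maximal monotone. Given $u\in H$, put $p=(I+B+N_F)^{-1}u$ and $v=u-p$, so that $v-Bp\in N_F(p)$. By Theorem 3.4, it suffices to show that the sequence with anchor $u$ converges to $p$.

Let $a=\limsup_n\|x_n-p\|^2$, and choose $s_j\to\infty$ with $\|X(s_j+1)-p\|^2\to a$. Define $X_j,Y_j$ as before, and put $b_j(r)=e_{\nu(s_j+r)}(p)$.

By (3.12) and (C2), the sums of $\|x_k-z_k\|^2$ over $\nu(s_j)\le k\le\nu(s_j+1)$ are bounded. Also $z_k-T_kx_k\to0$. Hence $X_j-Y_j\to0$ in $L^2(0,1;H)$, and almost everywhere after passing to a subsequence. At such a point $r$, every weak cluster point $\xi$ of $X_j(r)$ satisfies $\langle y-Ty,\xi-y\rangle\le0$ for all $y\in C$. This follows from the monotonicity of $I-T_n$ and pointwise convergence. By Lemma 2.4, $\xi\in F$.

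For each $q\in F$, (3.12) shows that $\|x_k-q\|^2-M_q\tau_k$ is nonincreasing in $k$ for some constant $M_q$. Apply Helly's selection theorem and a diagonal argument to a countable dense subset of $F$. Along a further subsequence, $\lim_j\|X_j(r)-q\|$ then exists for all $r\in[0,1]$ and all $q\in F$. By Lemma 2.5, for almost every $r$, both $X_j(r)$ and $Y_j(r)$ converge weakly to a point $x(r)\in F$. The function $x$ is bounded and weakly measurable, hence measurable.

Since $x(r)-p\in V$, we have

$$\begin{aligned}\int_0^1\langle v-b_j,Y_j-p\rangle={}&\int_0^1\langle v-b_j,Y_j-x\rangle+\int_0^1\langle Bp-P_Vb_j,x-p\rangle\\&+\int_0^1\langle v-Bp,x-p\rangle.\end{aligned}$$

The first term tends to $0$ by dominated convergence, because the $b_j$ take values in one compact set. The second tends to $0$ by (C6), on approximating $x$ by step functions. The third is nonpositive.

Summing (3.12) with $q=p$ gives

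$$\|X_j(1)-p\|^2+2\int_0^1\|Y_j-p\|^2\le\|X_j(0)-p\|^2+2\int_0^1\langle v-b_j,Y_j-p\rangle+o(1).$$

By the choice of $s_j$, it follows that $\int_0^1\|Y_j-p\|^2\to0$, and hence $\int_0^1\|X_j-p\|^2\to0$. Finally, (3.12) gives $\|X_j(r)-p\|^2\ge a-M_p(1-r)-o(1)$ uniformly in $r\in[0,1]$. Therefore $a=0$. □

### 3.4 The split feasibility problem and its multiple-sets version

In this subsection $C=H=H_1$, the mapping $T$ is given by (1.2), and the solution set $\Gamma=F(T)$ of (1.1) is nonempty. We assume (C1) and (C2).

**Corollary 3.9** *Let $\Omega_n$ and $Q_n$ be nonempty closed convex sets with $P_{\Omega_n}\to P_\Omega$ and $P_{Q_n}\to P_Q$ pointwise. Put*
$$T_n=P_{\Omega_n}\bigl(I-\gamma A^*(I-P_{Q_n})A\bigr).$$

(a) *Algorithm* (1.3) *converges strongly to $P_\Gamma u$ for every constant anchor $u$ if and only if every point of $\Gamma$ is a rest point.*

(b) *If $P_\Gamma0$ is a rest point, then* (1.3) *with anchor $0$ converges strongly to the minimum norm solution of* (1.1).

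*Proof* The $T_n$ are nonexpansive and converge pointwise to $T$. Apply Corollary 3.6. □

Now add constraints $A_ix\in Q^i$, $1\le i\le N$, where the $A_i$ are bounded linear operators and the $Q^i$ are nonempty closed convex sets. These constraints may be incompatible with each other and with (1.1). Put $\psi_i(x)=\frac12\operatorname{dist}^2(A_ix,Q^i)$, so that $\nabla\psi_i=A_i^*(I-P_{Q^i})A_i$. Choose any sequence of indices $i(n)$, and any $\lambda>0$ with $\lambda\alpha_n\|A_i\|^2\le2$ for all $n$ and $i$. Then

$$T_n=\bigl(I-\lambda\alpha_n\nabla\psi_{i(n)}\bigr)T \tag{3.13}$$

is nonexpansive. We say that $\{i(n)\}$ *has frequencies* $\pi_1,\dots,\pi_N$ if, for all $i$ and all $L\in(0,1]$,

$$\frac1L\bigl|\{\sigma\in[s,s+L]:i(\nu(\sigma))=i\}\bigr|\to\pi_i\qquad(s\to\infty).$$

**Corollary 3.10** *Let $H_1$ be separable, let $T_n$ be given by* (3.13), *and let $V$ be the closed linear span of $\Gamma-\Gamma$.*

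(a) *If $\{i(n)\}$ has frequencies $\pi_i$, then* (1.3) *with constant anchor $u$ converges strongly to the minimizer over $\Gamma$ of*
$$\tfrac12\|x-u\|^2+\lambda\sum_{i=1}^N\pi_i\psi_i(x).$$

(b) *If the mappings $P_V\nabla\psi_i|_\Gamma$ are affinely independent and* (1.3) *converges strongly for every constant anchor, then $\{i(n)\}$ has frequencies.*

*Proof* We have $T_n\to T$ pointwise and $e_n=\lambda\nabla\psi_{i(n)}$ on $\Gamma$, so Theorem 3.8 applies.

In (a), condition (C6) holds with $B=\lambda\sum_i\pi_iP_V\nabla\psi_i$. Since $N_\Gamma(p)+V^\perp=N_\Gamma(p)$, inclusion (3.6) is the optimality condition of the stated problem.

In (b), let $\pi$ and $\pi'$ be cluster points of the vectors of proportions, possibly for different $L$. By (C6), $\sum_i(\pi_i-\pi'_i)P_V\nabla\psi_i=0$ on $\Gamma$. Since $\sum_i(\pi_i-\pi_i')=0$, affine independence gives $\pi=\pi'$. □

## 4 Examples

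The first example shows that no class smaller than the maximal monotone operators can be used in Theorem 3.4.

**Example 4.1** Let $\mathcal A$ be maximal monotone, $C=H$ and $T_n=(I+\alpha_n\mathcal A)^{-1}$. Given $u$, put $p=(I+\mathcal A)^{-1}u$ and $v=u-p$. Monotonicity gives

$$\|T_nx-p\|^2+2\alpha_n\langle v,T_nx-p\rangle\le\|x-p\|^2.$$

Expanding $\|(1-\alpha_n)(T_nx_n-p)+\alpha_nv\|^2$ and using (2.2), we obtain

$$\|x_{n+1}-p\|^2\le(1-t_n)\|x_n-p\|^2+t_n\alpha_n\|v\|^2.$$

Hence $x_n\to(I+\mathcal A)^{-1}u$.

The second example is an SFP with $Q=Q_n=H_2$. The algorithm converges, but its limit cannot be found by examining the mappings $T_n$ one at a time.

**Example 4.2** Regard $C=H=\mathbb C^2$ as a real Hilbert space, and let $\Omega=\mathbb C\times\{0\}$. Put $\beta_n=1$, $a_j=1/(j+1)$, and $\alpha_n=a_j$ for $n=3j-2,\,3j-1,\,3j$. Let $T_n=P_{\Omega_n}$, where

$$\Omega_{3j-2}=\mathbb C\,(1,\mathrm i\sqrt{a_j}),\qquad\Omega_{3j-1}=\mathbb C\,(1,\sqrt{a_j}),\qquad\Omega_{3j}=\Omega.$$

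Then $T_n\to P_\Omega$ uniformly on bounded sets, so $\mathcal W\subset\Omega$.

The projection of $(\xi,\eta)$ onto $\mathbb C\,(1,c)$ is $\frac{\xi+\bar c\eta}{1+|c|^2}(1,c)$. The $j$th triple of projections takes time $3a_j$ and multiplies each point of $\Omega$ by

$$\frac{1+\mathrm ia_j}{(1+a_j)^2}=\exp\bigl(-(2-\mathrm i)a_j+O(a_j^2)\bigr).$$

An incomplete triple moves a bounded point of $\Omega$ by $O(\sqrt{a_j})$. Therefore $\Omega\subset\mathcal D$, and $S(r)y=e^{-(2-\mathrm i)r/3}y$ for $y\in\Omega$. By Theorem 3.4, the algorithm converges for every constant anchor, with

$$\mathcal A=\frac{2-\mathrm i}3\,I+N_\Omega.$$

This operator is not a subdifferential, although every $T_n$ is an orthogonal projection. For $u=(1,0)$, the limit is

$$\Bigl(\frac{15+3\mathrm i}{26},\,0\Bigr).$$

In contrast, the solution of the implicit equation $\zeta_n=\alpha_nu+(1-\alpha_n)T_n\zeta_n$ is $\zeta_n=\alpha_nu+(1-\alpha_n)T_nu$, which converges to $P_\Omega u=(1,0)$.
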